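\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\IP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The small impact limit of optimal liquidation need not be a semimartingale when resilience can vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horst and Kivman proved that, in a smooth Markovian factor model with resilience bounded away from zero, optimal liquidation strategies converge to a semimartingale as the instantaneous impact tends to zero. We study the same model, under strict liquidation, when the resilience may vanish. Suppose that the share of resilience in the running cost extends to a smooth function of time and the factors, as it does for every risk-neutral investor. Then the optimal portfolios still converge in probability, locally uniformly inside the trading period, and before the terminal time the limit is a martingale plus a process of zero quadratic variation. The exponent two cannot be lowered: in a risk-neutral example with one Brownian factor and $C^\infty$ resilience, the second component has infinite $p$-variation for every $p<2$. That limit is not a semimartingale, although the limiting control problem has a semimartingale solution. For smooth risk-neutral Brownian models whose resilience vanishes exactly on a half-space, we give a necessary and sufficient condition for the semimartingale property. Without the condition on the share of resilience, the limit can fail to exist even for deterministic $C^\infty$ coefficients.
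\end{abstract}

\section{Introduction}

Two descriptions of price impact dominate the theory of optimal execution. In the model of Almgren and Chriss~\cite{AC}, a trade incurs an instantaneous cost and moves the price permanently. In the model of Obizhaeva and Wang~\cite{OW}, there is no instantaneous cost and the price recovers at a rate called the resilience. Graewe and Horst~\cite{GH} combine the two. Their model has an instantaneous impact factor $\eta>0$, a stochastic resilience $\rho\ge0$ and a stochastic risk coefficient $\lambda\ge0$. During periods with $\rho=0$ the market is of Almgren--Chriss type.

Without instantaneous costs, optimal inventories often have infinite variation. This has led to execution models with semimartingale strategies; see Lorenz and Schied~\cite{LS}, G\^arleanu and Pedersen~\cite{GP}, Becherer et al.~\cite{BBF} and Ackermann et al.~\cite{AKU1}. Horst and Kivman~\cite{HK} derived such strategies from the model of \cite{GH}. They showed that, if $\rho$ and $\lambda$ are smooth functions of a diffusion, then the optimal portfolios converge as $\eta\to0$ to a semimartingale $X^0$ that solves the problem with $\eta=0$. They assume that $\rho$ is bounded away from zero, which rules out periods of permanent impact.

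One might take this lower bound to be a technical convenience. For a risk-neutral investor, the formula for $X^0$ makes sense without it and still defines an optimal semimartingale strategy. However, the limiting problem then has many solutions, because the inventory held during a period of permanent impact does not affect the cost. The question is whether small instantaneous impact selects one of them, and whether it selects a semimartingale.

We answer this question under strict liquidation, keeping all other assumptions of \cite{HK}. Our first result, Theorem~\ref{thmLimit}, assumes that the ratio $2\gamma\rho/(\lambda+2\gamma\rho)$ extends to a smooth function of time and the factors, where $\gamma$ is the transient impact factor. This covers both the setting of \cite{HK} and all risk-neutral models. We show that the optimal portfolios converge on $(0,T)$, whatever the shape of the region in which the resilience vanishes. Before the terminal time, the limit is a Dirichlet process in the sense of a martingale plus a process of zero quadratic variation, cf.~F\"ollmer~\cite{Fo}.

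Our other results show how little this can be improved. Consider a risk-neutral investor and a resilience that is a smooth function of Brownian motion. If it vanishes exactly on a half-space, then the limit is a semimartingale if and only if, at each time, the value function is constant along the boundary (Theorem~\ref{thmHalf}). This condition always holds with one factor and fails in simple examples with two. With a more irregular zero set, one factor suffices to make the non-martingale part of the limit have infinite $p$-variation for every $p<2$ (Theorem~\ref{thmRough}). Finally, for a risk-averse investor the assumption on the ratio cannot be dropped. We give deterministic $C^\infty$ coefficients for which the optimal portfolio oscillates like $\sin\log\log(1/\eta)$ (Theorem~\ref{thmNoLimit}).

Apart from \cite{HK}, the closest work is that of Ackermann et al.~\cite{AKU1,AKU2}. They exhibit models with time-varying depth in which no semimartingale is optimal, and they extend the cost functional to progressively measurable strategies. Our mechanism is different. The depth is constant, the coefficients are smooth and an optimal semimartingale exists, but the small impact limit selects another optimizer. Nutz and Vo{\ss}~\cite{NV} recently obtained the sharp rate $\sqrt\eta$ for the convergence of costs in a model with deterministic liquidity and a random terminal target. Estimates of the excess impact cost cannot decide our question, since all candidate limits have excess cost zero.

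The difficulty in the convergence proof is that the optimal trading speed diverges where $\lambda+2\gamma\rho>0$ and stays finite inside the complementary region, while the factor may cross the boundary infinitely often. The fast relaxation used in \cite{HK} is therefore not available. We write the optimal strategy in the tracking form of Bank and Vo{\ss}~\cite{BV} and show that the position it aims at differs from $X^0$, asymptotically, by at most a multiple of the inverse square root of its speed. The proof uses the barrier of Keller~\cite{Ke} and Osserman~\cite{Os}, which Popier~\cite{Po} applied to singular BSDEs. The convergence of the aim was suggested by the link between liquidation and superprocesses found by Schied~\cite{Sc} and by Le Gall's work~\cite{LG} on hitting by the Brownian snake, although we use neither theory. The half-space counterexample adapts Spitzer's observation~\cite{Sp} that planar Brownian motion traces a Cauchy process on a line.

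Section~\ref{secMain} contains the model and the statements, and Sections~\ref{secProofs1} and~\ref{secProofs2} contain the proofs. Three auxiliary lemmas are collected in the appendices.

\medskip
\noindent{\bf Notation.} We work with an $\R^m$-valued Brownian motion $W$ and its augmented filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Functions in $C^{1,2}_b$ or $C_b^\infty$ are bounded together with the corresponding derivatives. Throughout, $\eta\in(0,1]$ and $S\in(0,T)$. Constants $C$ may change from line to line and do not depend on $\eta$, $t$ or $\omega$; constants $C_S$ may depend on $S$. A process $A$ has \emph{zero quadratic variation} on $[0,S]$ if $\sum_i(A_{t_{i+1}}-A_{t_i})^2\to0$ in probability along every sequence of deterministic partitions with vanishing mesh. For $p\ge1$, its \emph{$p$-variation} is the pathwise supremum of $\sum_i|A_{t_{i+1}}-A_{t_i}|^p$ over all partitions.

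\section{Problem formulation and main results}\label{secMain}

Section~\ref{secLimit} describes the model and its small impact limit. Section~\ref{secExamples} gives the examples.

\subsection{Portfolio liquidation with vanishing resilience}\label{secLimit}

Fix $x_0,\gamma,T>0$. An admissible portfolio has the form $X_t=x_0+\int_0^t\xi_s\dd s$, where $\xi$ is progressively measurable and square integrable, and satisfies $X_T=0$. Its price impact solves $\mathrm dY=\gamma\dd X-\rho Y\dd t$ with $Y_0=0$, and its cost is
\[
J^\eta(X)=\E\int_0^T\Big(\frac\eta2\xi_t^2+Y_t\xi_t+\frac12\lambda_tX_t^2\Big)\dd t .
\]
For bounded $\rho,\lambda\ge0$ there is a unique minimizer \cite{GH}. We denote it by $X^\eta$ and its trading rate by $\xi^\eta$. The process $Z=X-Y/\gamma$ satisfies
\begin{equation}\label{eqZ}
\dot Z=\rho(X-Z),\qquad Z_0=x_0.
\end{equation}
Since $Y\dd X=\gamma^{-1}(Y\dd Y+\rho Y^2\dd t)$, we have $J^\eta(X)=J^0(X)+\frac\eta2\E\int_0^T\xi_t^2\dd t$, where
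\begin{equation}\label{eqJ0}
J^0(X)=\E\Big[\frac\gamma2Z_T^2+\int_0^T\Big(\gamma\rho_t(X_t-Z_t)^2+\frac12\lambda_tX_t^2\Big)\dd t\Big].
\end{equation}
Formulas \eqref{eqZ} and \eqref{eqJ0} define $J^0$ for every progressively measurable, square integrable $X$, as in \cite{AKU2}. For liquidating semimartingale strategies this is the cost functional of \cite{HK}, by Lemma~3.10 there.

The factor process is the $\R^n$-valued solution of $\mathrm d\chi_t=\mu(t,\chi_t)\dd t+\sigma(t,\chi_t)\dd W_t$ with a deterministic initial value. The functions $\mu$ and $\sigma$ are bounded, measurable and Lipschitz in space, uniformly in time.

\begin{assumption}\label{ass}
\begin{itemize}
\item[i)] We have $(\rho_t,\lambda_t)=(f^\rho,f^\lambda)(t,\chi_t)$ for non-negative $f^\rho,f^\lambda\in C^{1,2}_b$.
\item[ii)] With $f^q:=f^\lambda+2\gamma f^\rho$, there is a $[0,1]$-valued $f^\theta\in C_b^{1,2}$ such that $2\gamma f^\rho=f^\theta f^q$.
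\end{itemize}
\end{assumption}

Part ii) holds if $f^\rho$ is bounded away from zero, as in \cite{HK}. It also holds if $f^\lambda$ is a constant multiple of $f^\rho$, and in particular if $f^\lambda=0$. Put $q_t=f^q(t,\chi_t)$ and $\theta_t=f^\theta(t,\chi_t)$. In this notation the BSDE of \cite{HK} reads
\begin{equation}\label{eqB}
\mathrm dB_t=\rho_t\Big(\frac{\theta_t}2(2-B_t)^2-2(1-B_t)\Big)\dd t+U_t\dd W_t,\qquad B_T=1.
\end{equation}
It has a unique $[0,1]$-valued solution, of the form $B_t=h(t,\chi_t)$; see Lemma~\ref{lemSquare}. The strategy of \cite{HK} is given on $[0,T)$ by
\begin{equation}\label{eqX0}
X^0=\kappa Z^0,\qquad \kappa=\theta\Big(1-\frac B2\Big),\qquad Z^0_t=x_0\exp\Big(-\int_0^t\rho_s(1-\kappa_s)\dd s\Big),
\end{equation}
and is completed by block trades at $0$ and $T$. It is an It\^o process on $[0,T)$, and we call its martingale part $M^0$. Lemma~\ref{lemSquare} also shows that the minimizers of $J^0$ are exactly the processes that agree with $X^0$ almost everywhere on $\{q>0\}$. In particular, an optimal semimartingale always exists.

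The following theorem describes the minimizer that small impact selects. It is proved in Section~\ref{secProofLimit}.

\begin{theorem}\label{thmLimit}
Under Assumption~\ref{ass}, there are an adapted process $X^*$, continuous on $[0,T)$, and a random open set $\cO$ with
\begin{equation}\label{eqO}
\big\{t\in(0,T):(t,\chi_t)\in\operatorname{int}\{f^q=0\}\big\}\subseteq\cO\subseteq\{t\in(0,T):q_t=0\}
\end{equation}
such that the following holds.
\begin{itemize}
\item[i)] As $\eta\to0$, $X^\eta\to X^*$ in probability, uniformly on compact subsets of $(0,T)$.
\item[ii)] The process $X^*$ equals $X^0$ on $(0,T)\setminus\cO$ and is locally Lipschitz on $\cO$. It minimizes $J^0$.
\item[iii)] For every $S<T$, the process $X^*-\int_0^\cdot\one_{\{X^*=X^0\}}\dd M^0$ has zero quadratic variation on $[0,S]$.
\end{itemize}
\end{theorem}

On $\cO$ the limit is determined by the linear equation \eqref{eqLimitODE} below. In the setting of \cite{HK}, the set $\cO$ is empty and $X^*=X^0$.

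\subsection{Failure of the semimartingale property and of convergence}\label{secExamples}

In the next two theorems the investor is risk neutral and the factor is Brownian motion:
\begin{equation}\label{eqBM}
\chi=W,\qquad\lambda=0,\qquad\rho_t=f(W_t),\qquad 0\le f\in C_b^\infty(\R^m).
\end{equation}
Assumption~\ref{ass} then holds with $f^\theta=1$, and $h$ is the positive $C_b^\infty$ solution of the semilinear heat equation
\begin{equation}\label{eqh}
\partial_th+\tfrac12\Delta h=\tfrac12fh^2,\qquad h(T,\cdot)=1.
\end{equation}
By \eqref{eqSquare} below, the value function of the limiting problem is $\frac\gamma2h(t,x)z^2$, where $x$ and $z$ are the current values of $W$ and $Z$.

During a period without resilience, the investor moves smoothly from the value of $X^0$ at its beginning to the value of $X^0$ at its end. If the period has length $\ell$, these values may differ by an amount of order $\sqrt\ell$. The square roots of the lengths of Brownian excursions are not summable, so the smooth trading may have infinite total volume. The next theorem, proved in Section~\ref{secProofHalf}, says when this happens. We write $x=(x_1,x')$ and $W=(W^1,W')$.

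\begin{theorem}\label{thmHalf}
Assume \eqref{eqBM} with $\{f>0\}=\{x_1>0\}$.
\begin{itemize}
\item[i)] If $x'\mapsto h(t,0,x')$ is non-constant for some $t$, then there is an $S<T$ such that $X^*$ is not a semimartingale on $[0,S]$ in any filtration.
\item[ii)] Otherwise, and in particular if $m=1$, the process $X^*$ is a semimartingale on $[0,S]$ for every $S<T$. The singular part of its drift is the non-zero measure $\frac14Z^0_t\,|\partial_1h(t,0,W'_t)|\dd L_t$, where $L$ is the local time of $W^1$ at zero.
\end{itemize}
In both cases $X^*$ differs from $X^0$.
\end{theorem}

\begin{example}
Let $m=2$ and $f(x)=\one_{\{x_1>0\}}e^{-1/x_1}(2+\tanh x_2)$. Differentiating \eqref{eqh} and applying the Feynman--Kac formula gives, for $t<T$,
\[
\partial_2h(t,W_t)=-\frac12\E_t\int_t^T\exp\Big(-\int_t^s\rho_uB_u\dd u\Big)B_s^2\,\partial_2f(W_s)\dd s<0.
\]
Hence the small impact limit is not a semimartingale.
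\end{example}

The exponent two in Theorem~\ref{thmLimit}~iii) is optimal, even with a single factor. The construction is in Section~\ref{secProofRough}.

\begin{theorem}\label{thmRough}
There is a model \eqref{eqBM} with $m=1$ that has the following property. For every $S\in(0,T)$, every $p\in[1,2)$ and every continuous local martingale $M$ in any filtration, the $p$-variation of $X^*-M$ on $[0,S]$ is almost surely infinite.
\end{theorem}

Our last example satisfies part i) of Assumption~\ref{ass} but not part ii). It is analyzed in Section~\ref{secProofNoLimit}.

\begin{theorem}\label{thmNoLimit}
Let $T=2$ and $\rho=\lambda=0$ on $[0,1]$. On $(1,2]$ let $\rho=\theta q/(2\gamma)$ and $\lambda=(1-\theta)q$, where
\[
q_{1+s}=e^{-1/s},\qquad\theta_{1+s}=\tfrac14(2+\sin\log s),\qquad s\in(0,1].
\]
Then $\rho,\lambda\in C^\infty([0,2])$, and there is a constant $w\in[x_0/2,x_0]$ such that, uniformly in $t\in[0,1]$,
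\[
X^\eta_t=(1-t)x_0+\frac{wt}4\Big(2-\sin\log\log\frac1\eta\Big)+o(1)\qquad\text{as }\eta\to0.
\]
In particular, $X^\eta_t$ does not converge for any $t\in(0,1]$.
\end{theorem}

\begin{remark}
These effects do not require the resilience to be exactly zero. By Lemma~\ref{lemBounds}, the optimal portfolios have the same asymptotic behavior if $\rho$ is replaced by $\rho+\eps(\eta)$ with $0<\eps(\eta)=o(\eta)$. Each of the perturbed models satisfies all assumptions of \cite{HK}.
\end{remark}

\section{Proofs for Section~\ref{secLimit}}\label{secProofs1}

Assumption~\ref{ass} is in force in this section. We write $Z^\eta$ for the solution of \eqref{eqZ} with $X=X^\eta$.

\subsection{A priori estimates}

We begin with the usual completion of squares, cf.~\cite{AKU1}.

\begin{lemma}\label{lemSquare}
Equation \eqref{eqB} has a unique solution with $B\in[0,1]$ and $U$ square integrable. It has the form $B_t=h(t,\chi_t)$, and
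\begin{equation}\label{eqKappa}
|\kappa_s-\kappa_t|\le C\big(|\chi_s-\chi_t|+\sqrt{|s-t|}\big).
\end{equation}
For every progressively measurable, square integrable $X$,
\begin{equation}\label{eqSquare}
\E_t\Big[\frac\gamma2Z_T^2+\int_t^T\Big(\gamma\rho(X-Z)^2+\frac\lambda2X^2\Big)\dd s\Big]
=\frac\gamma2B_tZ_t^2+\frac12\E_t\int_t^Tq(X-\kappa Z)^2\dd s.
\end{equation}
Such an $X$ minimizes $J^0$ if and only if $X=X^0$ almost everywhere on $\{q>0\}$.
\end{lemma}

\begin{proof}
Replace $B$ by $(B\vee0)\wedge1$ in the driver, which then becomes bounded and Lipschitz in $(\chi,B)$. The drift in \eqref{eqB} is non-positive at $B=0$ and non-negative at $B=1$, so the solution stays in $[0,1]$ by comparison. Its decoupling field $h$ is Lipschitz in space and $\frac12$-H\"older in time; see the proof of \cite[Theorem~A.11]{HK}. This gives \eqref{eqKappa}.

The drift of $B$ equals $\rho((2-B)\kappa-2(1-B))$, and $\gamma\rho(2-B)=q\kappa$. Hence the drift of $\frac\gamma2BZ^2$ and the running cost add up to $\frac12q(X-\kappa Z)^2$. The local martingale in this computation is dominated by $C(1+\int_0^TX^2\dd s)$, so \eqref{eqSquare} follows. Finally, $\rho=0$ on $\{q=0\}$. Each of the conditions $X=\kappa Z$ and $X=X^0$ on $\{q>0\}$ therefore forces $Z=Z^0$, so they are equivalent.
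\end{proof}

\begin{lemma}\label{lemBounds}
The processes $X^\eta$ and $Z^\eta$ take values in $[0,x_0]$. If $X^{\eta,\eps}$ is optimal for the resilience $\rho+\eps$, where $\eps\in(0,1]$, then $\E\sup_t|X_t^{\eta,\eps}-X_t^\eta|^2\le C\eps/\eta$.
\end{lemma}

\begin{proof}
For bounded $\lambda\ge0$ and bounded, strictly positive resilience, the optimal portfolio takes values in $[0,x_0]$ by \cite[Theorem~2.2]{HK}. This applies to $X^{\eta,\eps}$. By \eqref{eqZ} and \eqref{eqJ0}, adding $\eps$ to $\rho$ changes the cost of any $X$ by at most $C\eps(1+\E\int_0^TX^2\dd t)$. Convexity of $J^0$ and the optimality of the two strategies now give
\[
\frac\eta2\E\int_0^T(\xi^{\eta,\eps}-\xi^\eta)^2\dd t\le J^\eta(X^{\eta,\eps})-J^\eta(X^\eta)\le C\eps\Big(1+\E\int_0^T(X^\eta)^2\dd t\Big).
\]
Letting $\eps\to0$ shows that $X^\eta\in[0,x_0]$, and then $Z^\eta\in[0,x_0]$ by \eqref{eqZ}. The right-hand side is therefore at most $C\eps$.
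\end{proof}

Define the tracking error $\Delta^\eta=X^\eta-\kappa Z^\eta$ and the target
\begin{equation}\label{eqZeta}
\zeta^\eta_t=\kappa_tZ^\eta_t+\frac{\theta_t}{2\gamma}\E_t\int_t^T\exp\Big(-\int_t^s\rho_u\dd u\Big)q_s\kappa_s\Delta^\eta_s\dd s.
\end{equation}

\begin{lemma}\label{lemError}
We have $|\zeta^\eta-\kappa Z^\eta|\le C\eta^{1/6}$ and $\E\sup_t|Z^\eta_t-Z^0_t|^2\le C\eta^{1/3}$.
\end{lemma}

\begin{proof}
Note that $\dot Z^\eta=-\rho(1-\kappa)Z^\eta+\rho\Delta^\eta$ and $\rho\le Cq$. By the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{eqCond}
\E_t\int_t^Tq(\Delta^\eta)^2\dd s\le C\delta,\qquad\delta:=\eta^{1/3}.
\end{equation}
This is clear for $t\ge T-\delta$. For $t<T-\delta$, consider the strategy that starts from $(X^\eta_t,Z^\eta_t)$, follows $\dot X=(\kappa Z-X)/\delta$ until $T-\delta$, and then liquidates at a constant rate. The pair $(X,Z)$ stays in $[0,x_0]^2$, so $|\dot X|\le x_0/\delta$. For $s\in[t,T-\delta]$,
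\[
X_s-\kappa_sZ_s=e^{-(s-t)/\delta}(X_t-\kappa_sZ_s)+\int_t^s\frac1\delta e^{-(s-u)/\delta}(\kappa_uZ_u-\kappa_sZ_s)\dd u.
\]
By \eqref{eqKappa}, $\E_t|\kappa_uZ_u-\kappa_sZ_s|^2\le C(s-u)$. Jensen's inequality thus gives $\E_t(X_s-\kappa_sZ_s)^2\le C(e^{-(s-t)/\delta}+\delta)$, and so
\[
\E_t\int_t^T\big(\eta\dot X^2+q(X-\kappa Z)^2\big)\dd s\le C(\eta\delta^{-2}+\delta)\le C\delta.
\]
Switching from $X^\eta$ to this strategy on any event in $\mathcal F_t$ is admissible. Optimality and \eqref{eqSquare} therefore yield \eqref{eqCond}.
\end{proof}

\subsection{The feedback coefficients}

\subsubsection{Positive instantaneous impact}

Let $a^\eta$ be the minimal non-negative solution of the singular BSDE
\begin{equation}\label{eqRic}
\mathrm da^\eta_t=\big((a^\eta_t)^2-q_t/\eta\big)\dd t+U^\eta_t\dd W_t\quad\text{on }[0,T),\qquad a^\eta_T=\infty.
\end{equation}
It is the increasing limit of the solutions with finite constant terminal values. It is continuous on $[0,T)$, and $U^\eta$ is square integrable on each $[0,S]$; see Ankirchner et al.~\cite{AJK}. Comparison for the approximating equations shows that $a^\eta$ increases as $\eta$ decreases, and that
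\begin{equation}\label{eqaBounds}
\frac1{T-t}\le a^\eta_t\le\frac1{T-t}+\sqrt{\|q\|_\infty/\eta}.
\end{equation}
Put $\Pi^\eta_{t,s}=\exp(-\int_t^sa^\eta_u\dd u)$ and
\[
\Lambda^\eta_t=\lim_{s\uparrow T}\Pi^\eta_{t,s}a^\eta_s=\frac1{T-t}\exp\Big(-\int_t^T\Big(a^\eta_s-\frac1{T-s}\Big)\dd s\Big).
\]
We introduce the random measure
\[
\nu^\eta_t(\mathrm ds)=\eta^{-1}\Pi^\eta_{t,s}q_s\dd s+\Lambda^\eta_t\,\delta_T(\mathrm ds)\qquad\text{on }[t,T].
\]
By \eqref{eqRic} and \eqref{eqaBounds}, the process $\Pi^\eta_{t,s}a^\eta_s+\nu^\eta_t([t,s])$, $s\in[t,T)$, is a bounded martingale with limit $\nu^\eta_t([t,T])$. Thus $\Pi^\eta_{t,\cdot}a^\eta$ is a supermartingale, and for stopping times $\tau$ with values in $[t,T]$,
\begin{equation}\label{eqMass}
\E_t\,\nu^\eta_t([t,T])=a^\eta_t,\qquad\E_t\,\nu^\eta_t((\tau,T])=\E_t\big[\Pi^\eta_{t,\tau}a^\eta_\tau\one_{\{\tau<T\}}\big].
\end{equation}
The next lemma is a version of the tracking formula in \cite{BV}.

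\begin{lemma}\label{lemFeedback}
The process $\eta\xi^\eta-\int_0^\cdot q(X^\eta-\zeta^\eta)\dd s$ has a version that is a martingale on $[0,T)$. For this version,
\begin{equation}\label{eqFeedback}
\xi^\eta=-a^\eta X^\eta+b^\eta-c^\eta,\qquad b^\eta_t:=\E_t\int_{[t,T]}\zeta^\eta\dd\nu^\eta_t,\qquad c^\eta_t:=\E_t[\Lambda^\eta_t\kappa_TZ^\eta_T].
\end{equation}
Moreover, $0\le c^\eta_t\le x_0/(T-t)$ and $|\xi^\eta|\le Ca^\eta$.
\end{lemma}

\begin{proof}
We drop the superscript $\eta$. By \eqref{eqSquare}, $X$ minimizes $\E\int_0^T(\eta\xi^2+q(X-\kappa Z)^2)\dd t$. Perturb $X$ by an adapted process $H$ with square integrable derivative and $H_0=H_T=0$. Then $Z_s$ changes by $\int_0^s\exp(-\int_t^s\rho)\rho_tH_t\dd t$. Since $\rho=\theta q/(2\gamma)$, Fubini's theorem turns the first-order condition into
\[
0=\E\int_0^T\big(\eta\xi\dot H+q(X-\zeta)H\big)\dd t=\E\int_0^T\Big(\eta\xi_t-\int_0^tq(X-\zeta)\dd s\Big)\dot H_t\dd t.
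\]
Take $\dot H=\one_A(\one_{[s,s+\delta]}-\one_{[t,t+\delta]})/\delta$ with $s<t$ and $A\in\mathcal F_s$. Letting $\delta\to0$ at Lebesgue points gives the martingale property.

By the product rule, $\beta=\xi+aX$ has drift $a\beta-q\zeta/\eta$. Hence, for $t\le s<T$,
\[
\beta_t=\E_t\Big[\Pi_{t,s}\beta_s+\int_{[t,s]}\zeta\dd\nu_t\Big].
\]
We have $\Pi_{t,s}\le(T-s)/(T-t)$, the product $(T-s)a_s$ is bounded, and $X_s\to0$ boundedly. Also $\liminf_{s\uparrow T}(T-s)\E|\xi_s|=0$, because $\xi$ is integrable. The first term therefore tends to zero in $L^1$ along a sequence $s\uparrow T$. As $\zeta_T=\kappa_TZ_T$, this proves \eqref{eqFeedback}. The bounds follow from \eqref{eqaBounds}, \eqref{eqMass} and the boundedness of $\zeta$.
\end{proof}

We use the continuous versions of $b^\eta$ and $c^\eta$ on $[0,T)$. The following estimate takes the place of the lower bound on $\rho$.

\begin{lemma}\label{lemKey}
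On $[0,T)$ we have $|b^\eta-a^\eta\kappa Z^\eta|\le C(\eta^{1/6}a^\eta+\sqrt{a^\eta})$. Moreover, if $t+r^2<T$, then $a^\eta_t\le C/r^2$ on the event that $f^q$ vanishes on $[t,t+r^2]\times\{x:|x-\chi_t|\le r\}$.
\end{lemma}

\begin{proof}
Fix $t$ and put $R_s=(|\chi_s-\chi_t|\vee\sqrt{s-t})\wedge\sqrt T$. For $0<r\le\sqrt T$, let $\tau_r=\inf\{s\ge t:R_s\ge r\}\wedge T$. If $R_s>r$, then $s>\tau_r$. By \eqref{eqMass} and Lemma~\ref{lemKO},
\[
\E_t\int R\dd\nu^\eta_t\le\int_0^{\sqrt T}\E_t\,\nu^\eta_t((\tau_r,T])\dd r\le\int_0^\infty\min\Big(a^\eta_t,\frac C{r^2}\Big)\dd r\le C\sqrt{a^\eta_t}.
\]
Lemma~\ref{lemError} and \eqref{eqKappa} give $|\zeta^\eta_s-\kappa_tZ^\eta_t|\le C(\eta^{1/6}+R_s)$. Integrating against $\nu^\eta_t$ proves the first claim. On the event in the second claim, $\nu^\eta_t([t,\tau_r])=0$, so $a^\eta_t=\E_t\,\nu^\eta_t((\tau_r,T])\le C/r^2$.
\end{proof}

\subsubsection{Vanishing instantaneous impact}

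Fix a sequence $\eta_k\downarrow0$ with $\sum_k\eta_k^{1/3}<\infty$, and use the superscript $k$ for $\eta_k$. By Lemma~\ref{lemError}, $Z^k\to Z^0$ uniformly, almost surely. The monotone limits
\[
a=\lim_ka^k\in(0,\infty],\qquad\Pi_{t,s}=\lim_k\Pi^k_{t,s}=\exp\Big(-\int_t^sa_u\dd u\Big),\qquad\Lambda=\lim_k\Lambda^k
\]
do not depend on the sequence. By bounded convergence, $c^k_t\to c_t:=\E_t[\Lambda_t\kappa_TZ^0_T]$ almost surely for each $t<T$.

It\^o's formula shows that the processes $T-t-1/a^k_t$ are non-negative continuous supermartingales, and they increase with $k$. By a theorem of Meyer \cite[Theorem~VI.18]{DM}, the limit of an increasing sequence of non-negative right-continuous supermartingales has almost surely right-continuous paths. Hence $a$ is right-continuous on $[0,T)$ as a process with values in $(0,\infty]$.

For fixed $t<T$, define the stopping times $\vartheta_N=\inf\{s\ge t:a_s\ge N\}$, $N\in\mathbb N$.

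\begin{lemma}\label{lemb}
On $\{a_t<N\}$ we have $t<\vartheta_N\le T-1/N$, $a_{\vartheta_N}=N$, $q=0$ on $[t,\vartheta_N]$, and $a_t=N\E_t[\Pi_{t,\vartheta_N}]$. On $\{a_t<\infty\}$ the following limits exist almost surely and agree:
\begin{equation}\label{eqb}
b_t:=\lim_kb^k_t=\lim_{N\to\infty}N\,\E_t\big[\Pi_{t,\vartheta_N}X^0_{\vartheta_N}\big].
\end{equation}
\end{lemma}

\begin{proof}
We work on $\{a_t<N\}$. The bounds on $\vartheta_N$ follow from right-continuity and \eqref{eqaBounds}. Right-continuity also gives $a_{\vartheta_N}\ge N$. Each $a^k$ is continuous and hence at most $N$ on $[t,\vartheta_N]$, so $a_{\vartheta_N}=N$. By \eqref{eqMass},
\[
N\ge a^k_t\ge\eta_k^{-1}e^{-NT}\,\E_t\int_t^{\vartheta_N}q_s\dd s\qquad\text{for all }k.
\]
Thus $q=0$ on $[t,\vartheta_N]$, and consequently $\nu^k_t=\Pi^k_{t,\vartheta_N}\nu^k_{\vartheta_N}$. It follows that
\[
a^k_t=\E_t\big[\Pi^k_{t,\vartheta_N}a^k_{\vartheta_N}\big],\qquad b^k_t=\E_t\big[\Pi^k_{t,\vartheta_N}b^k_{\vartheta_N}\big].
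\]
Bounded convergence in the first identity gives the formula for $a_t$. In the second, we apply Lemma~\ref{lemKey} at time $\vartheta_N$ and obtain
\[
\limsup_k\Big|b^k_t-N\E_t\big[\Pi_{t,\vartheta_N}X^0_{\vartheta_N}\big]\Big|\le C\sqrt N\,\E_t[\Pi_{t,\vartheta_N}]=\frac{Ca_t}{\sqrt N}.
\]
Letting $N\to\infty$ proves \eqref{eqb}.
\end{proof}

We can now define the set in Theorem~\ref{thmLimit}:
\[
\cO=\Big\{t\in(0,T):\int_s^ta_u\dd u<\infty\text{ for some }s\in[0,t)\Big\}.
\]

\begin{lemma}\label{lemO}
Almost surely, $\cO$ is open, $a$ is locally bounded on $\cO$, and \eqref{eqO} holds.
\end{lemma}

\begin{proof}
Fix a rational $s\in(0,T)$ and let $K_k=\sup_{u\in[s,T)}\Pi^k_{s,u}a^k_u$. The maximal inequality for supermartingales gives $\IP[K_k>y\,|\,\mathcal F_s]\le a_s/y$. By Fatou's lemma, $K=\liminf_kK_k$ is finite on $\{a_s<\infty\}$. The function $\Pi^k_{s,\cdot}$ has Lipschitz constant $K_k$. On $\{a_s<\infty\}$, the limit $\Pi_{s,\cdot}$ is therefore continuous, and $a_u\le K/\Pi_{s,u}$ whenever $\Pi_{s,u}>0$.

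Let $t\in\cO$. By right-continuity of $a$, there is a rational $s<t$ with $a_s<\infty$ and $\Pi_{s,t}>0$. Hence $a$ is bounded in a neighborhood of $t$, and this neighborhood lies in $\cO$.

By Lemma~\ref{lemb}, $q$ vanishes at the rational points of $\cO$, and so on all of $\cO$ by continuity. The first inclusion in \eqref{eqO} follows from the second part of Lemma~\ref{lemKey}, applied with rational $t$ and $r$, and the continuity of $a^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmLimit}}\label{secProofLimit}

We argue pathwise along the sequence $(\eta_k)$. Let $\eps_k=C(\eta_k^{1/6}+\sup_t|Z^k_t-Z^0_t|)$, which tends to zero. Lemmas~\ref{lemFeedback} and~\ref{lemKey} and the bound $a^k\ge1/T$ give
\begin{equation}\label{eqRelax}
\big|\xi^k+a^k(X^k-X^0)\big|\le\eps_ka^k+C_S\sqrt{a^k}\qquad\text{on }[0,S].
\end{equation}
We have $\int_s^t\Pi^k_{u,t}a^k_u\dd u\le1$, and therefore $\int_s^t\Pi^k_{u,t}\sqrt{a^k_u}\dd u\le\sqrt{t-s}$. Variation of constants in \eqref{eqRelax} yields, for $0\le s\le t\le S$,
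\begin{equation}\label{eqEqui}
|X^k_t-X^0_t|\le x_0\Pi^k_{s,t}+\sup_{u\in[s,t]}|X^0_u-X^0_t|+C_S\sqrt{t-s}+\eps_k.
\end{equation}

\emph{Compactness.} Let $t_0\in(0,T)\setminus\cO$, let $\delta>0$ be small, and put $s=t_0-\delta$. Since $\int_s^{t_0}a\dd u=\infty$, there is a $t_1\in(s,t_0)$ with $\Pi_{s,t_1}<\delta$. By \eqref{eqEqui}, the quantity $\limsup_k\sup_{[t_1,t_0+\delta]}|X^k-X^0|$ tends to zero with $\delta$. Thus $(X^k)$ is equicontinuous at $t_0$, and $X^k_{t_0}\to X^0_{t_0}$. On $\cO$, the rates $|\xi^k|\le Ca$ are locally bounded, uniformly in $k$. By the Arzel\`a--Ascoli theorem, $(X^k)$ is relatively compact for locally uniform convergence on $(0,T)$.

\emph{Identification of the limit.} Let $X^*$ be a limit point. It equals $X^0$ off $\cO$ and is locally Lipschitz on $\cO$. By Fubini's theorem, $(a^k,b^k,c^k)\to(a,b,c)$ almost everywhere on $\cO$. Dominated convergence gives
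\begin{equation}\label{eqLimitODE}
\dot X^*=-aX^*+b-c\qquad\text{almost everywhere on }\cO.
\end{equation}
If $a$ is integrable near $0$, then the bound $|\xi^k|\le Ca$ shows that $X^*_{0+}=x_0$ and that $X^*$ is absolutely continuous up to $0$. Otherwise $\Pi_{0,t}=0$ for all $t>0$, and \eqref{eqEqui} shows that $X^*_{0+}=X^0_0$. We set $X^*_0=X^*_{0+}$.

Any two limit points thus agree at the left endpoint of each component of $\cO$. By \eqref{eqLimitODE}, the absolute value of their difference does not increase on that component. The limit point is therefore unique. In view of \eqref{eqb}, it does not depend on the sequence $(\eta_k)$. Every null sequence has a subsequence of the kind considered here, so i) follows. Part ii) follows from \eqref{eqO} and Lemma~\ref{lemSquare}.

\emph{Quadratic variation.} Put $D=X^*-X^0$. Passing to the limit in \eqref{eqRelax} gives $|\dot X^*+aD|\le C_S\sqrt a$, and hence
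\[
D\dot X^*\le-aD^2+C_S\sqrt a\,|D|\le C_S^2/4\qquad\text{almost everywhere on }\cO\cap[0,S].
\]
By the previous step, $X^*$ is absolutely continuous on each compact subinterval of $[0,S]$ on which $D$ has no zero. The drift of $X^0$ is integrable and $M^0$ is square integrable, by \eqref{eqB} and \eqref{eqX0}. Part iii) now follows from Lemma~\ref{lemDirichlet}. \hfill$\Box$

\section{Proofs for Section~\ref{secExamples}}\label{secProofs2}

\subsection{Preliminaries}

Both lower bounds on the variation of $X^*$ use the following observation.

\begin{lemma}\label{lemNecessary}
Let Assumption~\ref{ass} hold, let $p\in[1,2)$, and let $M$ be a continuous local martingale on $[0,S]$ in some filtration. Almost surely on the event that $X^*-M$ has finite $p$-variation on $[0,S]$,
\[
\sum_{(g,d)}|X^0_d-X^0_g|^p<\infty,
\]
where the sum runs over the components $(g,d)$ of $\cO$ with $0<g<d\le S$.
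\end{lemma}

\begin{proof}
We work on this event. On each compact interval with rational endpoints in $\cO\cap[0,S]$, the process $X^*$ is Lipschitz, so $M$ has finite $p$-variation there. As $M$ is continuous and $p<2$, its bracket is constant on that interval, and hence so is $M$. Thus $M_d=M_g$ for every component. Since $X^*=X^0$ at $g$ and $d$, the sum is at most the $p$-variation of $X^*-M$.
\end{proof}

Since $X^*$ is continuous, the sum with $p=1$ is almost surely finite whenever $X^*$ is a semimartingale on $[0,S]$ in some filtration.

Now consider a model \eqref{eqBM}. There $X^0_t=Z^0_t(1-h(t,W_t)/2)$. The process $Z^0$ is bounded away from zero and constant on the components of $\cO$. For components with $0<g<d<T$, we therefore have
\begin{equation}\label{eqIncrement}
|X^0_d-X^0_g|\ge C^{-1}|h(d,W_d)-h(g,W_g)|.
\end{equation}
Suppose also that $f\not\equiv0$ and that $f$ vanishes on $\{x_1\le0\}$. Let $\mathsf p$ be the heat kernel. Differentiating Duhamel's formula for \eqref{eqh} gives, for $t<T$ and $x_1\le0$,
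\begin{equation}\label{eqNormal}
\partial_1h(t,x)=-\frac12\int_t^T\!\!\int_{\R^m}\frac{y_1-x_1}{s-t}\,\mathsf p_{s-t}(y-x)f(y)h(s,y)^2\dd y\dd s<0.
\end{equation}
Finally, recall that a fixed level is almost surely not a local extreme value of a one-dimensional Brownian motion at a positive time.

\subsection{Proof of Theorem~\ref{thmHalf}}\label{secProofHalf}

By \eqref{eqO} and the last remark, $\cO=\{t\in(0,T):W^1_t<0\}$.

\emph{Part i).} Write $\nabla'$ for the gradient in $x'$. There are times $0<t_1<S<T$ and a ball $\mathcal B\subset\R^{m-1}$ such that $|\nabla'h(t,0,x')|$ is bounded away from zero on $[t_1,S]\times\mathcal B$. Let $A$ be the event that $W^1$ has a zero in $(t_1,S)$ and that $W'$ stays in $\mathcal B$ during $[t_1,S]$. Then $\IP[A]>0$.

Enumerate the negative excursion intervals of $W^1$ that are contained in $(t_1,S)$ as $(g_j,d_j)$, measurably with respect to $W^1$, and let $\ell_j=d_j-g_j$. In the local time scale, the lengths of the negative excursions form a Poisson point process with intensity proportional to $\ell^{-3/2}\dd\ell$ \cite[Chapter~XII]{RY}. Since $\int_0^1\ell^{1/2}\ell^{-3/2}\dd\ell=\infty$, we have $\sum_j\sqrt{\ell_j}=\infty$ almost surely on the event that $W^1$ has a zero in $(t_1,S)$.

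Condition on such a path of $W^1$. The intervals are then deterministic, and $W'$ is still a Brownian motion. Let $v_j=\nabla'h(g_j,0,W'_{g_j})$ and $I_j=W'_{d_j}-W'_{g_j}$. Let $e_j=v_j/|v_j|$, or a fixed unit vector if $v_j=0$. Each variable $e_j\cdot I_j/\sqrt{\ell_j}$ is standard normal, so Lemma~\ref{lemJeulin} gives $\sum_j|e_j\cdot I_j|=\infty$ almost surely. By Taylor's formula,
\[
|h(d_j,W_{d_j})-h(g_j,W_{g_j})|\ge|v_j|\,|e_j\cdot I_j|-C(\ell_j+|I_j|^2).
\]
The error terms are summable, because the expectation of their sum is at most $CT$. On $A$, the numbers $|v_j|$ are bounded away from zero. By \eqref{eqIncrement}, $\sum_j|X^0_{d_j}-X^0_{g_j}|=\infty$ almost surely on $A$. Lemma~\ref{lemNecessary} proves i).

\emph{Part ii).} The process $\Gamma_t=Z^0_t(1-h(t,0,0)/2)$ is Lipschitz with a deterministic constant. By hypothesis, $|X^0-\Gamma|\le C(|W^1|\wedge1)$. We claim that, for each $t\le S$,
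\begin{equation}\label{eqClaim}
|b_t-a_t\Gamma_t|\le C_S\qquad\text{on }\{W^1_t<0\}.
\end{equation}
By the second part of Lemma~\ref{lemKey} and the continuity of $a^k$, we have $a_s\le C(W^1_s)^{-2}+C(T-s)^{-1}$ at all times $s<T$ with $W^1_s<0$. Let $N>a_t$. Lemma~\ref{lemb} gives $W^1_{\vartheta_N}\le0$ and $a_{\vartheta_N}=N$. For all large $N$, it follows that $|W^1_{\vartheta_N}|\le C/\sqrt N$ unless $\vartheta_N>(S+T)/2$. In the latter case $\vartheta_N-t\ge(T-S)/2$. In either case,
\[
|X^0_{\vartheta_N}-\Gamma_t|\le C/\sqrt N+C_S(\vartheta_N-t).
\]
Since $\Pi^k_{t,\cdot}a^k$ is a supermartingale,
\[
N\E_t\big[\Pi_{t,\vartheta_N}(\vartheta_N-t)\big]=\lim_k\E_t\big[\Pi^k_{t,\vartheta_N}a^k_{\vartheta_N}(\vartheta_N-t)\big]\le\sup_k\E_t\int_t^{\vartheta_N}\Pi^k_{t,s}a^k_s\dd s\le1.
\]
Together with \eqref{eqb} and $a_t=N\E_t[\Pi_{t,\vartheta_N}]$, these two estimates prove \eqref{eqClaim}.

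Let $H=(X^*-\Gamma)\one_{\cO}$. Each component $(g,d)$ of $\cO$ has $g>0$ and $H_{g+}=0$, and $H_{d-}=0$ if $d<T$. By \eqref{eqLimitODE} and \eqref{eqClaim}, $|\dot H+aH|\le C_S$ almost everywhere on $\cO\cap[0,S]$. Integrating the inequality $\frac{\mathrm d}{\mathrm dt}|H|\le-a|H|+C_S$ gives, for $g<S$,
\[
\int_g^{d\wedge S}a|H|\dd t\le C_S(d\wedge S-g),\qquad\text{and hence}\qquad\int_g^{d\wedge S}|\dot H|\dd t\le2C_S(d\wedge S-g).
\]
Summing over the components shows that $H$ is absolutely continuous on $[0,S]$. Both on and off $\cO$, we have
\[
X^*_t=Z^0_t\Big(1-\frac12h\big(t,(W^1_t)^+,W'_t\big)\Big)+H_t.
\]
The formulas of Tanaka and It\^o now show that $X^*$ is a semimartingale whose drift has singular part $-\frac14Z^0_t\,\partial_1h(t,0,W'_t)\dd L_t$. This measure is positive and non-zero by \eqref{eqNormal}.

In neither case is $X^*$ an It\^o process, so it differs from $X^0$. \hfill$\Box$

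\subsection{Proof of Theorem~\ref{thmRough}}\label{secProofRough}

For $j\ge2$, put
\[
\ell_j=\frac1{j\log^2j},\qquad y_j=2\sum_{i>j}\ell_i,\qquad I_j=[y_j,y_j+\ell_j].
\]
The intervals $I_j$ are disjoint and accumulate only at $0$. Moreover, $\sum_j\ell_j^{p-1}=\infty$ for every $p\in[1,2)$. The set $(-\infty,0]\cup\bigcup_jI_j$ is closed, so it is the zero set of some non-negative $f\in C_b^\infty(\R)$. We use this $f$ in \eqref{eqBM}.

Fix $S$ and $p$. By \eqref{eqNormal} and continuity, there are $r_0,c_0>0$ such that $\partial_xh\le-c_0$ on $[0,S]\times[0,r_0]$. Let $r\in(0,r_0)$ and extend $W$ to $[0,\infty)$. Let $\tau$ be the first time that $W$ hits $r$, and let $\tau'$ be the first time after $\tau$ that it hits $-r$. From now on we consider only indices $j$ with $I_j\subset(0,r)$, which excludes finitely many.

Let $N_j\ge1$ be the number of downcrossings of $I_j$ during $[\tau,\tau']$. A downcrossing is the last one if $W$ afterwards reaches $-r$ before $y_j+\ell_j$. This has conditional probability $\ell_j/(y_j+\ell_j+r)\le\ell_j/r$. Hence $\IP[\ell_jN_j\le\eps]\le\eps/r$ for all $j$ and $\eps>0$, and Lemma~\ref{lemJeulin} gives
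\begin{equation}\label{eqCross}
\sum_jN_j\ell_j^p=\sum_j\ell_j^{p-1}(\ell_jN_j)=\infty\qquad\text{almost surely.}
\end{equation}

Suppose that $\tau'<S$. Each downcrossing of $I_j$ contains an interval $(g,d)$ on which $W$ lies in the interior of $I_j$, with $W_g=y_j+\ell_j$ and $W_d=y_j$. By \eqref{eqO}, this interval lies in $\cO$. The function $f$ is positive immediately outside $I_j$, and neither endpoint of $I_j$ is a local extreme value of $W$. Thus $g,d\notin\cO$, and $(g,d)$ is a component of $\cO$. Furthermore,
\[
c_0\ell_j\le|h(d,W_d)-h(g,W_g)|+C(d-g).
\]
These time intervals are disjoint, so $\sum(d-g)^p\le T^p$. By \eqref{eqIncrement} and \eqref{eqCross}, the sum in Lemma~\ref{lemNecessary} is almost surely infinite on $\{\tau'<S\}$. By Brownian scaling, $\IP[\tau'<S]\to1$ as $r\to0$. The sum is therefore almost surely infinite, and the theorem follows from Lemma~\ref{lemNecessary}. \hfill$\Box$

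\subsection{Proof of Theorem~\ref{thmNoLimit}}\label{secProofNoLimit}

Each derivative of $s\mapsto\theta_{1+s}$ grows at most like a power of $1/s$, so $\rho$ and $\lambda$ are smooth. Put $q=0$ and $\theta=1/2$ on $[0,1]$. All data are deterministic. By uniqueness and Jensen's inequality, so is $X^\eta$.

The existence of $B$, the identity \eqref{eqSquare} and Lemmas~\ref{lemBounds} and~\ref{lemFeedback} use no regularity of $\theta$, so they remain valid. The functional $J^0$ is continuous on $L^2(0,2)$, and the deterministic admissible portfolios are dense in that space. Hence
\[
\frac12\int_0^2q(\Delta^\eta)^2\dd t\le J^\eta(X^\eta)-J^0(X^0)\to0.
\]
As in the proof of Lemma~\ref{lemError}, it follows that $\zeta^\eta\to\theta(1-B/2)Z^0$ uniformly. The function $(1-B/2)Z^0$ is continuous, and its value at time $1$ is $w:=(1-B_1/2)x_0\in[x_0/2,x_0]$.

Let $v(t)=\Pi^\eta_{0,t}$. This function is positive and decreasing on $[0,2)$, with $v(0)=1$ and $v''=qv/\eta$. By Lemma~\ref{lemFeedback}, $\xi^\eta$ is constant on $[0,1]$, with value
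\begin{equation}\label{eqSlope}
v'(0)x_0+\int_0^2\zeta^\eta_tv''(t)\dd t.
\end{equation}
Since $v$ is convex, and affine on $[0,1]$, we have $|v'|\le1$ and $\int_0^2v''\dd t\le1$.

We now locate the mass of $v''$. Let $\ell=\log(1/\eta)$, fix $\delta\in(0,1/2)$, and put $t_i=1+(1+i\delta)/\ell$ for $i\in\{-1,1,2,3\}$. We take $\eta$ so small that $t_3<2$. On $[0,t_{-1}]$,
\[
v''\le q/\eta\le e^{-\ell\delta/(1-\delta)}\to0.
\]
On $[t_1,2]$ we have $q/\eta\ge e^{\ell\delta/(1+\delta)}$. The bound $\int_{t_1}^{t_2}v''\dd t\le1$ and convexity therefore give
\[
v(t_2)\le\frac\ell\delta e^{-\ell\delta/(1+\delta)},\qquad\int_{t_3}^2v''\dd t\le|v'(t_3)|\le\frac\ell\delta v(t_2)\to0.
\]
Also $0\le1+v'(0)=v(1)\le v(t_2)+t_2-1\to0$. Thus $v'(0)\to-1$, the mass of $v''$ on $[t_{-1},t_3]$ tends to one, and its mass elsewhere tends to zero.

On $[t_{-1},t_3]$, the function $\theta$ is within $C\delta$ of $\theta_{1+1/\ell}=(2-\sin\log\ell)/4$. Since $\delta$ is arbitrary, \eqref{eqSlope} equals $-x_0+w(2-\sin\log\ell)/4+o(1)$. Integrating over $[0,t]$ completes the proof. \hfill$\Box$

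\appendix

\section{A Keller--Osserman estimate}

The following bound does not depend on the source term $q/\eta\ge0$ in \eqref{eqRic} and requires no ellipticity of $\chi$. The barrier is a parabolic version of the classical one \cite{Ke,Os,Po}.

\begin{lemma}\label{lemKO}
Let $t<T$, $0<r\le\sqrt T$ and $\tau=\inf\{s\ge t:|\chi_s-\chi_t|\vee\sqrt{s-t}\ge r\}\wedge T$. Then
\[
\E_t\big[\Pi^\eta_{t,\tau}a^\eta_\tau\one_{\{\tau<T\}}\big]\le C/r^2,
\]
where $C$ depends only on $T$, the dimensions and the bounds on $\mu$ and $\sigma$.
\end{lemma}

\begin{proof}
Fix $S\in(t,T)$ and define a continuous process $u$ on $[t,\tau\wedge S]$ by
\[
\Pi^\eta_{t,s}u_s=\E_s\big[\Pi^\eta_{t,\tau}a^\eta_\tau\one_{\{\tau\le S\}}\big].
\]
Since $\Pi^\eta_{t,\cdot}a^\eta$ is a supermartingale, $0\le u\le a^\eta$. In particular, $u$ is bounded. Its drift is $a^\eta u\ge u^2$.

On $[t,\tau)$, let $v=v^{(1)}+v^{(2)}$, where
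\[
v^{(1)}_s=\frac1{t+r^2-s},\qquad v^{(2)}_s=\frac{Kr^2}{P_s^2},\qquad P_s=r^2-|\chi_s-\chi_t|^2.
\]
The drift of $v^{(1)}$ is $(v^{(1)})^2$. Since $P\le r^2\le T$, It\^o's formula bounds the drift of $v^{(2)}$ by
\[
CKr^2\Big(\frac{r+1}{P^3}+\frac{r^2}{P^4}\Big)\le\frac{C'Kr^4}{P^4}=\frac{C'}K\big(v^{(2)}\big)^2.
\]
We choose $K=C'$, so that the drift of $v$ is at most $v^2$.

On $\{\tau\le S\}$ we have $v_s\to\infty$ as $s\uparrow\tau$, and on $\{\tau>S\}$ we have $u_S=0$. The time $\tau'=\inf\{s\ge t:u_s\le v_s\}$ thus satisfies $\tau'<\tau$ and $\tau'\le S$. On $\{u_t>v_t\}$, the process $u-v$ stopped at $\tau'$ is bounded, has drift at least $u^2-v^2\ge0$, starts at a positive value and ends at zero. This event must therefore be null. Hence $u_t\le v_t=(1+K)/r^2$, and we let $S\uparrow T$.
\end{proof}

\section{Quadratic variation and random series}

\begin{lemma}\label{lemDirichlet}
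Let $V=V_0+\int_0^\cdot\beta\dd t+M$ on $[0,S]$, where $M$ is a continuous martingale and $\E[\int_0^S|\beta|\dd t+[M]_S]<\infty$. Let $X$ be a continuous adapted process such that $D=X-V$ is bounded. Suppose that there are a progressively measurable $\xi$ and a constant $K\ge0$ with the following properties: $X$ is absolutely continuous with derivative $\xi$ on every compact interval on which $D$ has no zero, and $D\xi\le K$ almost everywhere on $\{D\ne0\}$. Then $A=X-\int_0^\cdot\one_{\{D=0\}}\dd M$ has zero quadratic variation.
\end{lemma}

\begin{proof}
If $F\in C^2(\R)$ is constant on some interval $[-\eps,\eps]$, then
\begin{equation}\label{eqIto}
\mathrm dF(D)=F'(D)(\xi\dd t-\mathrm dV)+\tfrac12F''(D)\dd[M].
\end{equation}
To see this, apply It\^o's formula between the successive times at which $|D|$ is at least $\eps$ and then falls to $\eps/2$. There are finitely many such times, and $F(D)$ is constant on the remaining intervals.

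Let $\phi$ be smooth, even and non-decreasing on $[0,\infty)$, with $\phi=0$ on $[-1,1]$ and $\phi=1$ outside $[-2,2]$. Put $\phi_j(x)=\phi(2^jx)$ for $j\ge0$. First take $F(x)=\int_0^xy\phi_j(y)\dd y$ in \eqref{eqIto}. On the range of $D$, the functions $F$, $F'$ and $F''$ are bounded uniformly in $j$. Hence $\E\int_0^S\phi_j(D)(K-D\xi)\dd t$ is bounded uniformly in $j$. By monotone convergence, the random measure
\[
\mathfrak m(\mathrm dt)=\one_{\{D\ne0\}}\big((|D\xi|+|\beta|)\dd t+\mathrm d[M]\big)
\]
has finite expected mass. In particular, $\epsilon_J:=\E\,\mathfrak m(\{|D|\le2^{1-J}\})\to0$ as $J\to\infty$.

Next let $F_j(x)=\int_0^x(\phi_{j+1}-\phi_j)\dd y$. Then $|F_j|\le2^{1-j}$, $0\le F_j'\le1$ and $|F_j''|\le C2^j$. Both derivatives vanish outside $Q_j=\{2^{-j-1}\le|x|\le2^{1-j}\}$. Fix a deterministic partition $(t_i)$ of $[0,S]$ and write $\delta_i$ for the increment over $[t_i,t_{i+1}]$. Expand $(F_j(D)-F_j(D_{t_i}))^2$ using \eqref{eqIto} and take expectations. Since $2^{-j}|\xi|\le2|D\xi|$ on $\{D\in Q_j\}$, we obtain
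\begin{equation}\label{eqShell}
\E\sum_i\big(\delta_iF_j(D)\big)^2\le C\,\E\,\mathfrak m(\{D\in Q_j\}).
\end{equation}

Let $G_J(x)=\sum_{j\ge J}F_j(x)=\int_0^x(1-\phi_J)\dd y$. Suppose that $0\le y<x$. Each of $x$ and $y$ lies in the interior of at most two of the sets $Q_j$. For every other index, $F_j(x)-F_j(y)$ is either $0$ or $2^{-j}F_0(2)$. Therefore $G_J(x)-G_J(y)\le6\max_{j\ge J}(F_j(x)-F_j(y))$. Using symmetry, and splitting at zero if $x$ and $y$ have different signs, we get
\[
(G_J(x)-G_J(y))^2\le144\sum_{j\ge J}(F_j(x)-F_j(y))^2\qquad\text{for all }x,y\in\R.
\]
Together with \eqref{eqShell}, this gives $\E\sum_i(\delta_iG_J(D))^2\le C\epsilon_J$ for every partition.

Finally, apply \eqref{eqIto} to $F(x)=x-G_J(x)$. Since $X=V+F(D)+G_J(D)$,
\[
A=A^J+\int_0^\cdot\one_{\{D\ne0\}}(1-\phi_J(D))\dd M+G_J(D),
\]
where $A^J$ is continuous and of finite variation. The quadratic sums of $A^J$ tend to zero with the mesh. Those of the other two terms have expectation at most $C\epsilon_J$, uniformly over partitions. Letting $J\to\infty$ proves the lemma.
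\end{proof}

The last lemma is a discrete form of a lemma of Jeulin~\cite{Je}. It needs no independence.

\begin{lemma}\label{lemJeulin}
Let $\alpha_j\ge0$ be constants with $\sum_j\alpha_j=\infty$. Let $R_j\ge0$ be random variables such that $\sup_j\IP[R_j\le\eps]\to0$ as $\eps\to0$. Then $\sum_j\alpha_jR_j=\infty$ almost surely.
\end{lemma}

\begin{proof}
Suppose that $A=\{\sum_j\alpha_jR_j\le K\}$ has positive probability for some $K<\infty$. Choose $\eps>0$ with $\IP[R_j\le\eps]\le\IP[A]/2$ for all $j$. Then $K\ge\sum_j\alpha_j\E[\one_AR_j]\ge\frac\eps2\IP[A]\sum_j\alpha_j$, which is impossible.
\end{proof}

\end{document}
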